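\documentclass{article}
\usepackage{amsmath,amsthm}

\title{A Short Proof of Soundness and Exactness for the\\
Finite-State Approximation of Phrase-Structure Grammars}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}
\newcommand{\fsa}{\mathcal{F}}
\newcommand{\cm}{\mathcal{M}}
\newcommand{\ra}{\rightarrow}
\newcommand{\const}[1]{\mathrm{#1}}

\begin{document}
\maketitle

\begin{abstract}
Finite-state acceptors often stand in for context-free grammars when
recognition has to be fast. Pereira and Wright built such an acceptor
from the LR(0) machine of a grammar. They proved that it accepts every
sentence of the grammar, and nothing else if the grammar is
left-linear or right-linear or has been decomposed into parts of those
kinds. We give a short, self-contained proof of their theorem that
uses no pushdown recognizer. Soundness follows by replacing one
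transition of an accepting path at a time. Exactness follows from a
single invariant, which treats both kinds of linear grammar together,
holds for every stack congruence, and also covers some self-embedding
grammars.
\end{abstract}

\section{Motivation}

A finite-state acceptor (FSA) placed in front of a parser should never
discard a sentence that the parser could analyze. An approximation of
a context-free grammar (CFG) with this property is {\em sound}. It is
{\em exact} if it also admits no other strings. Pereira and Wright
\cite{PW91,PW96} gave an approximation algorithm, in a basic version
and in a version that first decomposes the grammar, and established
the following theorem.
\begin{enumerate}
\item The basic algorithm yields a sound FSA for every CFG.
\item That FSA is exact if the grammar is left-linear or right-linear.
\item The algorithm with decomposition is sound for every CFG. It is
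exact if each strongly connected component of the grammar is
left-linear or right-linear.
\end{enumerate}
Grammars with finite-valued features are expanded into CFGs before
they are approximated, so the theorem applies to them too.

The original proof follows the computations of a shift-reduce
recognizer. For soundness it takes the correctness of that recognizer
as known and carries its computations through two simulations. For
exactness it uses two unrelated inductions. The left-linear one first
determines the shape of the automaton. The right-linear one sorts the
states into five kinds and has a hypothesis with three alternatives.

We work with sentential forms instead. Soundness then takes one
paragraph. Exactness takes one induction, which needs only this fact
about linear grammars: what may follow a nonterminal in a sentential
form does not depend on what precedes it. We assume no result about LR
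parsing.

\section{The Approximation Method}

This section restates the construction of \cite{PW96}. Let $G$ be a
CFG with terminals $\Sigma$, nonterminals $N$ and start symbol $S$.
Empty rules, unit rules and useless symbols are all allowed. Add a
rule $S'\ra S$, where $S'$ is a new symbol outside $\Sigma\cup N$. A
{\em form} is a string derivable from $S'$ in zero or more steps. The
language $L(G)$ is the set of forms in $\Sigma^*$.

\subsection{The Basic Algorithm}

A {\em dotted rule} $A\ra\alpha\cdot\beta$ is a rule
$A\ra\alpha\beta$ with a marked position. The {\em closure} of a set
of dotted rules is obtained by repeatedly adding $B\ra\cdot\gamma$
whenever $B\ra\gamma$ is a rule and some $A\ra\alpha\cdot B\beta$ is
present. The LR(0) {\em characteristic machine} $\cm$ is the following
deterministic automaton over $\Sigma\cup N$. Its states are the sets
of dotted rules reachable from the initial one.
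\begin{enumerate}
\item[(M1)] The dotted rules of the initial state are the closure of
$\{S'\ra\cdot S\}$.
\item[(M2)] A state $p$ has a transition on $X$ exactly when it
contains some $A\ra\alpha\cdot X\beta$. The dotted rules of the target
$pX$ are the closure of the set of all the corresponding
$A\ra\alpha X\cdot\beta$.
\item[(M3)] A state is final exactly when it contains $S'\ra S\cdot$.
\end{enumerate}
We write $p\alpha$ for the state reached from $p$ on the string
$\alpha$. Note that the left-hand side of any dotted rule in a state
occurs in some form: this is true of $S'$, and it passes from $A$ to
$B$ in each closure step.

The algorithm first {\em unfolds} $\cm$. A {\em stack} is a path in
$\cm$ from the initial state. A {\em stack congruence} is an
equivalence relation $\equiv$ on stacks such that equivalent stacks
end at the same state and stay equivalent when the same transition is
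appended to both. The states of the unfolded machine $\cm_\equiv$ are
the equivalence classes $[\sigma]$, and the class of the empty stack
is initial. Each transition $t$ leaving the end state of $\sigma$
gives a transition with the same label from $[\sigma]$ to
$[\sigma t]$. The class $[\sigma]$ inherits the dotted rules of that
end state, and is final if that state is. Thus (M1)--(M3) also hold in
$\cm_\equiv$.

The algorithm then {\em flattens} $\cm_\equiv$. Suppose that a state
$p$ has a transition on $A\in N$ and that $A\ra\alpha$ is a rule. By
closure $p$ contains $A\ra\cdot\alpha$, so by (M2) the state $p\alpha$
exists and contains $A\ra\alpha\cdot$. For every such state and rule,
add the transition
\begin{equation}\label{reduce}
p\alpha\xrightarrow{\ \epsilon\ }pA .
\end{equation}
Call the result $\fsa^+_\equiv$. Deleting its nonterminal transitions
gives the {\em flattening} $\fsa_\equiv$.\footnote{The transitions
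(\ref{reduce}) are those given by the sets $\const{Pop}$ of
\cite{PW96}: for a rule $A\ra\alpha$ of $G$, a state contains
$A\ra\cdot\alpha$ exactly when it has a transition on $A$.}

For example, the machine $\cm$ for $S\ra Sa\mid b$ has an initial
state $p$ and three others, $pS$, $pSa$ and $pb$, of which $pS$ is
final. Flattening adds $\epsilon$-transitions from $pSa$ and $pb$ to
$pS$ and deletes the transition on $S$. The result accepts $ba^*$.

The basic algorithm uses one particular equivalence, {\em loop
collapsing}. A {\em loop} is a nonempty segment of a stack that begins
and ends at the same state. Given a stack $\sigma$, delete the
shortest of the loops that begin earliest, and repeat until no loop
remains. Call the result $e(\sigma)$. Then $\sigma\equiv\sigma'$ means
$e(\sigma)=e(\sigma')$.

\subsection{Grammar Decomposition}

Draw an arc from $A$ to $B$ when the nonterminal $B$ occurs on the
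right-hand side of a rule for $A$. For $X\in N$, the subgrammar
$\const{def}(X)$ has start symbol $X$ and consists of the nonterminals
in the strongly connected component of $X$, with their rules. Any
other nonterminal in those rules is treated as a terminal and called a
{\em pseudoterminal}.

Let $\const{aut}(X)$ be the basic approximation of $\const{def}(X)$.
Build $\const{full}(X)$ from it by replacing each transition on a
pseudoterminal $Y$ with a fresh copy of $\const{full}(Y)$. The copy is
entered at its initial state and left from its final states by
$\epsilon$-transitions; the initial and final states of the whole
remain those of $\const{aut}(X)$. This recursion is well founded
because the components form a finite acyclic graph. The algorithm
returns $\const{full}(S)$. Determinization and minimization preserve
languages, so we ignore them.

\section{Formal Properties}

Propositions \ref{sound} and \ref{finite} give the first part of the
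theorem, Propositions \ref{exact} and \ref{linear} the second, and
Proposition \ref{decomp} the third.

\subsection{Soundness}

By (M1)--(M3), $\fsa^+_\equiv$ accepts the one-symbol string $S$.
Suppose that it accepts $\lambda A\rho$ and that $A\ra\alpha$ is a
rule. In an accepting path, replace the transition
\[
p\xrightarrow{\ A\ }pA
\qquad\text{by the path}\qquad
p\xrightarrow{\ \alpha\ }p\alpha\xrightarrow{\ \epsilon\ }pA .
\]
The new path accepts $\lambda\alpha\rho$. Hence $\fsa^+_\equiv$
accepts every string derivable from $S$. A path that reads a terminal
string uses no nonterminal transition, so it is a path of
$\fsa_\equiv$. This establishes the following.

\begin{proposition}\label{sound}
$L(G)\subseteq L(\fsa_\equiv)$ for every CFG $G$ and every stack
congruence~$\equiv$.
\end{proposition}

It remains to check that the equivalence used by the algorithm
qualifies, and that it gives a finite automaton.

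\begin{proposition}\label{finite}
Loop collapsing is a stack congruence with finitely many classes.
\end{proposition}

\begin{proof}
The path $e(\sigma)$ repeats no state, so there are finitely many
classes. It ends at the same state $r$ as $\sigma$, so equivalent
stacks have the same end state.

The deletions first remove everything before the last visit of
$\sigma$ to the initial state. The next transition, if there is one,
then lies on no loop and is kept, and the process repeats on the rest
of the path. So $e(\sigma)$ is traced by leaving each state along the
transition by which $\sigma$ last leaves it, and stopping on first
reaching $r$. Appending a transition $t$ to $\sigma$ makes $t$ the
last exit from $r$ and changes no other last exit. Hence $e(\sigma t)$
is the shortest prefix of $e(\sigma)t$ that ends at the target of $t$,
which depends only on $e(\sigma)$ and $t$.
\end{proof}

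\subsection{Exactness}

Say that $G$ has {\em independent contexts} if, for every $A\in N$,
\begin{equation}\label{indep}
\text{whenever $\lambda A\rho$ and $\lambda'A\rho'$ are forms, so is
$\lambda A\rho'$.}
\end{equation}

\begin{proposition}\label{exact}
If $G$ has independent contexts, then $L(\fsa_\equiv)=L(G)$ for every
stack congruence $\equiv$.
\end{proposition}

\begin{proof}
Say that $w\in\Sigma^*$ {\em fits} the dotted rule
$A\ra\alpha\cdot\beta$ if
\[
\text{$w\beta\rho$ is a form whenever $\lambda A\rho$ is a form.}
\]
Four facts hold for the dotted rules that occur in states.
\begin{description}
\item[Start:] {\em $\epsilon$ fits $S'\ra\cdot S$.} The only form
containing $S'$ is $S'$ itself, and $S$ is a form.

\item[Shift:] {\em If $w$ fits $A\ra\alpha\cdot a\beta$ with
$a\in\Sigma$, then $wa$ fits $A\ra\alpha a\cdot\beta$.} The two
conditions are identical.

\item[Reduce:] {\em If $w$ fits $A\ra\alpha\cdot$, then $w$ fits every
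$B\ra\beta A\cdot\gamma$.} If $\lambda B\rho$ is a form, then so is
$\lambda\beta A\gamma\rho$, and hence so is $w\gamma\rho$.

\item[Closure:] {\em If $w$ fits $A\ra\alpha\cdot B\beta$, then $w$
fits every $B\ra\cdot\gamma$.} Since $A$ occurs in some form, some
form begins with $wB$. So if $\lambda B\rho$ is a form, then $wB\rho$
is a form by (\ref{indep}), and hence so is $w\gamma\rho$.
\end{description}

We claim that if a path of $\fsa_\equiv$ from the initial state reads
$w$, then $w$ fits every dotted rule in its last state. We use
induction on the number of transitions. By Closure, it suffices to
check the dotted rules whose closure is taken in (M1) or (M2). Start
does this for the empty path, and Shift does it for a terminal
transition. Reduce does it for a transition (\ref{reduce}), because
$p\alpha$ contains $A\ra\alpha\cdot$.

An accepted string $w$ therefore fits $S'\ra S\cdot$. Since $S'$ is a
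form, so is $w$; that is, $w\in L(G)$. The other inclusion is
Proposition \ref{sound}.
\end{proof}

A grammar is {\em left-linear} if all its right-hand sides lie in
$\Sigma^*\cup N\Sigma^*$, and {\em right-linear} if they all lie in
$\Sigma^*\cup\Sigma^*N$.

\begin{proposition}\label{linear}
If $G$ is left-linear or right-linear, then it has independent
contexts, and so $L(\fsa_\equiv)=L(G)$ for every stack congruence
$\equiv$.
\end{proposition}

\begin{proof}
If $G$ is left-linear, a nonterminal can occur only at the beginning
of a form, so $\lambda=\lambda'=\epsilon$ in (\ref{indep}). If $G$ is
right-linear, a nonterminal can occur only at the end, so
$\rho=\rho'=\epsilon$. Either way, $\lambda A\rho'$ is one of the two
given forms.
\end{proof}

\subsection{Decompositions}

\begin{proposition}\label{decomp}
For every CFG $G$, $L(G)\subseteq L(\const{full}(S))$. Equality holds
if every $\const{def}(X)$ has independent contexts, and in particular
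if each is left-linear or right-linear.
\end{proposition}

\begin{proof}
Let $L_X$ be the set of terminal strings derivable from $X$ in $G$,
and let $K_X=L(\const{full}(X))$. Then
\[
L_X=L(\const{def}(X))\,[Y:=L_Y],\qquad
K_X=L(\const{aut}(X))\,[Y:=K_Y],
\]
where the brackets substitute the indicated language for every
occurrence of each pseudoterminal $Y$. For the first equation, cut a
derivation tree at the first pseudoterminal on each branch. For the
second, cut an accepting path where it enters and leaves the inserted
copies. In both cases any choice of pieces can be joined back
together.

By Propositions \ref{sound} and \ref{finite},
$L(\const{def}(X))\subseteq L(\const{aut}(X))$. Substitution preserves
inclusion, so induction over the acyclic graph of components gives
$L_X\subseteq K_X$. Under the additional hypothesis, Proposition
\ref{exact} gives $L(\const{def}(X))=L(\const{aut}(X))$, and the same
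induction gives $L_X=K_X$. Now take $X=S$.
\end{proof}

\section{Examples}

The proof of the theorem is complete. Proposition \ref{exact} also
applies to some self-embedding grammars, which that theorem does not
reach. Pereira and Wright note that their algorithm is exact for
\[
S\ra aS\mid Sb\mid c .
\]
Here the forms containing $S$ are exactly the strings $a^iSb^j$ with
$i,j\ge0$, so (\ref{indep}) holds.

They also report exactness for the attachment ambiguities studied by
Church and Patil \cite{CP}. A small grammar of that kind, with
terminals $n$ and $p$, is
\[
\const{NP}\ra\const{NP}\;\const{PP}\mid n,\qquad
\const{PP}\ra p\;\const{NP}.
\]
Put $H=\{\const{NP},n\}$ and $T=\{\const{PP}\}\cup pH$. The forms
other than $S'$ are the strings in $HT^*$. Cutting one just after a
nonterminal leaves a prefix in $HT^*$ and a suffix in $T^*$, so
(\ref{indep}) holds again. For both grammars, exactness follows
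without building the automaton.

\section{Informal Analysis}

When the flattened acceptor finishes a rule for $A$, it may have
forgotten which occurrence of $A$ it was working on. The definition of
fitting allows for this by requiring the input read so far to suit
every right context of $A$. That makes Reduce valid in any grammar.
The hypothesis on $G$ is needed only in Closure, where one right
context of $B$ has to be exchanged for an arbitrary one. For
$S\ra aSb\mid\epsilon$ the exchange fails at once: $S$ and $aSb$ are
forms, but $Sb$ is not.

The invariant does not mention stacks. It applies in particular to the
coarsest congruence, for which $\cm_\equiv=\cm$. Unfolding can
therefore be skipped in any component with independent contexts, as
was observed for left-linear and right-linear grammars in \cite{PW96}.

For the same reason, Proposition \ref{exact} says nothing about cases
in which exactness is due to unfolding. The grammar
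$S\ra aXa\mid bXb$, $X\ra c$ of \cite{PW96} violates (\ref{indep}),
yet the basic algorithm is exact for it. Independence of contexts is
thus sufficient for exactness but not necessary.

\section{Related Work and Conclusions}

The construction and the theorem are due to Pereira and Wright
\cite{PW91,PW96}, and Proposition \ref{decomp} writes out an induction
that they indicate. We know of no other published proof of exactness
for their construction.

The closest later work is by Grimley Evans \cite{GE}. He states
without proof that the language of the flattened characteristic
machine, with no unfolding, is contained in an approximation defined
by local constraints on dotted rules. That approximation is
essentially the one Nederhof \cite{Ned} obtains from recursive
transition networks. Our induction shares with theirs the idea of
following individual dotted rules, and its steps are Earley's
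operations \cite{Earley} without the input positions. One could also
reach exactness by proving Grimley Evans's containment, showing that
unfolding never enlarges the language, and analyzing the network for
each kind of linear grammar. The fitting invariant does the work of
all three steps. Nederhof \cite{Ned} and Mohri and Nederhof \cite{MN}
give exact acceptors for grammars with left-linear and right-linear
components, but by other constructions.

The usual proof that forgetting a stack is sound projects each
pushdown computation onto the finite automaton; Bhat et al.\
\cite{Bhat} give a recent machine-checked version. Our argument uses
instead the familiar idea that extra transitions can close the
language of an automaton under rewriting, as in the constructions
described by Book and Otto \cite{BO}. The last-exit description in
Proposition \ref{finite} is standard for loop-erased walks
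\cite{Lawler}. Condition (\ref{indep}) says that every nonterminal is
a {\em constant}, in the sense of Sch\"utzenberger \cite{Sch}, for the
set of forms. Our contribution is the fitting invariant and the
observation that this condition is all it requires.

It would be interesting to find a version of (\ref{indep}) that
depends on the stack congruence. Such a condition might account for
the exactness gained by unfolding, and indicate how much unfolding a
given grammar needs.

\end{document}
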